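\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Exact Range of Gallager's Function\\ for a Given Information Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Qiu bounded Gallager's function $E_0$ of a general channel from below by using one tail probability of the information density. We find the best possible bound that uses the whole distribution of the information density, called the spectrum. For every spectrum and every $\rho>0$, we determine the exact range of $E_0(\rho)$ over all inputs and all channels with densities on standard Borel alphabets. The minimum is given by an explicit integral, one channel attains it for all $\rho$, and all minimizers are characterized. In the same class we obtain the optimal bound from a single tail probability, the worst random coding exponent to within $(\ln 2)/n$, and the exact worst-case average error probability of the best code of a given size. For finite-alphabet sources with side information we obtain corresponding bounds on Gallager's source function, which are attained under an integrality condition.
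\end{abstract}

\section{Introduction}

Gallager \cite{Gallager} showed that $M$ messages can be sent over a channel with error probability at most $M^\rho e^{-E_0(\rho)}$, for any $0\le\rho\le1$. The information-spectrum theory \cite{Han} describes a channel by a different object, the distribution of the information density $\imath$. Yang and Qiu \cite{YangQiu} connected the two. Without normalization by the block length, their main theorem says that if $\gamma>0$ and $\epsilon=\Pr\{\imath<\gamma\}$, then
\begin{equation}\label{eq:YQ}
E_0(\rho)\ge\rho\gamma-3\ln2\quad\text{at}\quad \rho=\min\Bigl\{1,\frac{1}{2\gamma}\ln\frac1\epsilon\Bigr\}.
\end{equation}
They proved an analogue for sources and suggested that both theorems could be strengthened.

Better bounds follow from the fact that $E_0(\rho)/\rho$ is Sibson's mutual information of order $\alpha=1/(1+\rho)$ \cite{PV,Verdu,EGI}. Let $\rho>0$ and $s=1-\alpha$. Data processing for the test $\{\imath\ge\gamma\}$ and Jensen's inequality give, respectively,
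\begin{equation}\label{eq:known}
e^{-E_0(\rho)}\le(e^{-s\gamma}+\epsilon^\alpha)^{1+\rho},\qquad e^{-E_0(\rho)}\le\E e^{-\rho\imath}.
\end{equation}
A conditional-entropy version of the second bound appears in \cite{TBH}. Further bounds come from the variational formulas in \cite{EGI}. Exact extremal results are known for binary-input symmetric channels when the capacity, or one value of $E_0$, is fixed \cite{GLM,Alsan}. We know of no such result when the spectrum is fixed.

We solve this extremal problem. Theorem~\ref{th:main} gives the largest lower bound on $E_0(\rho)$ that the spectrum implies. It is attained for every spectrum, so it is at least as strong as \eqref{eq:YQ}, \eqref{eq:known} and every other bound of this kind. There are spectra for which it doubles the random coding exponent given by either bound in \eqref{eq:known}. Theorem~\ref{th:tail} gives the exact answer under the hypothesis of \eqref{eq:YQ}.

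The same method settles the corresponding question for the error probability. The dependence testing bound \cite{PPV} and the bound of Li and Anantharam \cite{LA} depend on the spectrum alone, and Theorem~\ref{th:code} finds the best bound with this property. Bounds based on pairwise error probabilities \cite{PPV,EF} use more information about the channel and can be smaller.

Our tool is the representation of a distribution as a mixture of two-point distributions with the same mean. The monotone representation used below goes back to Skorokhod \cite{Skorokhod}. Pinelis \cite{Pinelis} developed it in full generality and proved that it is extremal among two-point representations in several senses. Lemma~\ref{le:order} belongs to this circle of ideas and is also close to the shadows of Beiglb\"ock and Juillet \cite{BJ}. We include a direct proof.

\section{Definitions and Notations}

A general source and a general channel are arbitrary sequences $\{X^n\}$ and $\{W^n\}$ \cite{Han}. No product structure is used, so we fix $n$ and write $X,Y$ for $X^n,Y^n$. Alphabets are standard Borel spaces. A channel has a jointly measurable density $w(y|x)$ with respect to a $\sigma$-finite measure $\zeta$, as every discrete channel does. A \emph{pair} consists of an input distribution $P_X$ and a channel. For $\rho>-1$ put $\alpha=1/(1+\rho)$, $s=\rho/(1+\rho)$ and
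\[
E_0(\rho)=-\ln\int\Bigl(\int w(y|x)^\alpha P_X(dx)\Bigr)^{1+\rho}\zeta(dy).
\]
This is $nE_0^{(n)}(\rho,\bm X)$ in the notation of \cite{YangQiu}. We write $t^\pm=\max\{\pm t,0\}$.

Let $L(x,y)=w(y|x)/\int w(y|x')P_X(dx')$ and $\imath=\ln L(X,Y)$. The \emph{spectrum} $\mu$ is the law of $\imath$ under $P_{XY}$. Let $Q$ be the law of $L$ under $P_X\times P_Y$. It has mean one, and
\begin{equation}\label{eq:muQ}
\E\psi(\imath)=\int_{(0,\infty)} l\,\psi(\ln l)\,Q(dl)
\end{equation}
for measurable $\psi\ge0$. This identity is a bijection between mean-one laws $Q$ on $[0,\infty)$ and laws $\mu$ on $\mathbb R$ with $\int e^{-t}\mu(dt)\le1$. We call such $\mu$ \emph{admissible}.

A \emph{decomposition} of $Q$ is a random probability measure $\Theta$ on $[0,\infty)$ that has mean one almost surely and satisfies $\E\Theta=Q$. If $Q_y$ is the law of $L(X,y)$ for $X\sim P_X$, then $Q_Y$ is a decomposition of $Q$, and
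\begin{equation}\label{eq:G}
e^{-E_0(\rho)}=\E V(Q_Y)^{1+\rho},\qquad V(\Theta)\equiv\int l^\alpha\,\Theta(dl).
\end{equation}

For $u>0$ and $0<v\le1$, the mean-one law on $\{1+u,1-v\}$ is
\[
B_{u,v}=\theta\delta_{1+u}+(1-\theta)\delta_{1-v},\qquad\theta=\frac{v}{u+v}.
\]
We also parametrize it by
\begin{equation}\label{eq:zbeta}
z=\frac1{1+u},\qquad\beta=(1-\theta)(1-v),\qquad\text{so that }\theta=(1-\beta)z.
\end{equation}
Here $(z,\beta)$ ranges over all of $(0,1)\times[0,1)$.

Let $\nu_+$ be the image of $(l-1)^+Q(dl)$ under $l\mapsto l-1$, and let $\nu_-$ be the image of $(1-l)^+Q(dl)$ under $l\mapsto1-l$. These measures have the same total mass $T$. For a coupling $\pi$ of $\nu_+$ and $\nu_-$, let $\Theta_\pi$ equal $\delta_1$ with probability $Q\{1\}$ and $B_{u,v}$ with weight $(1/u+1/v)\,\pi(du,dv)$. Since
\[
\Bigl(\frac1u+\frac1v\Bigr)B_{u,v}=\frac1u\delta_{1+u}+\frac1v\delta_{1-v},
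\]
$\Theta_\pi$ is a decomposition of $Q$. Conversely, every decomposition whose values are $\delta_1$ or laws $B_{u,v}$ has this form.

For $0<h<T$ define the nondecreasing functions
\[
u(h)=\inf\{t:\nu_+(0,t]\ge h\},\qquad v(h)=\inf\{t:\nu_-(0,t]\ge h\}.
\]
The image of Lebesgue measure under $(u(h),v(h))$ is the monotone coupling. It gives the \emph{monotone decomposition} $\Theta^*$. With $u=u(h)$ and $v=v(h)$, set
\begin{equation}\label{eq:Gamma}
\Gamma_\rho(\mu)\equiv\E V(\Theta^*)^{1+\rho}
=Q\{1\}+\int_0^T\frac{[v(1+u)^\alpha+u(1-v)^\alpha]^{1+\rho}}{uv\,(u+v)^\rho}\,dh .
\end{equation}

Finally, the \emph{refinement} $\Theta'$ of a decomposition $\Theta$ is obtained by drawing, given $\Theta$, from the monotone decomposition of $\Theta$ itself. This is well defined because quantiles are jointly measurable in the measure and the level. We have $\E[\Theta'|\Theta]=\Theta$, so $\Theta'$ is distributed as $\Theta_\pi$ for some coupling $\pi$.

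\section{Main Results}

By \eqref{eq:G}, the function $E_0$ depends on how the spectrum is distributed among the outputs. We first show that every such distribution occurs, and then that the monotone one is the worst.

\begin{lemma}\label{le:real}
For every decomposition $\Theta$ of $Q$ there is a pair for which $Q_Y$ is distributed as $\Theta$. Its input distribution maximizes $E_0(\rho)/\rho$ for its channel, for every $\rho>-1$, $\rho\ne0$.
\end{lemma}

\begin{IEEEproof}
Fix an integer $N\ge1$. Let the input $x=(j,\xi)$ be uniform on $\{0,\dots,N-1\}\times[0,1)$. The output is $y=(\Theta,\sigma,\omega)$. Under $\zeta$ its components are independent, $\Theta$ has the given law, $\sigma$ is a uniform permutation of $\{0,\dots,N-1\}$, and $\omega$ is uniform on $[0,1)$. Let $q_\Theta$ be a nonincreasing quantile function of $\Theta$, and define
\begin{equation}\label{eq:channel}
w(y|x)=q_\Theta(U(x,y)),\qquad U(x,y)=\frac{\sigma(j)+((\xi+\omega)\bmod1)}{N}.
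\end{equation}
For fixed $x$, the variable $U$ is uniform and independent of $\Theta$ under $\zeta$. Hence $w(\cdot|x)$ is a probability density. For fixed $y$, the variable $U$ is uniform under $P_X$. Hence $P_Y=\zeta$, $L=w$ and $Q_y=\Theta$.

For another input distribution $P'$, put $V'=\int w(y|x)^\alpha P'(dx)$. Then $\E_\zeta[V'|\Theta]=V(\Theta)$. By Jensen's inequality, $\E_\zeta V'^{\,1+\rho}\ge\E V(\Theta)^{1+\rho}$ for $\rho>0$, and the reverse holds for $\rho<0$.
\end{IEEEproof}

\begin{remark}
Suppose that $\Theta$ takes finitely many values, each with finitely many atoms of rational mass. Take $N$ to be a common denominator. Then $\xi$ and $\omega$ can be deleted from \eqref{eq:channel}, and both alphabets become finite. In particular, finite alphabets suffice in Theorems~\ref{th:main} and~\ref{th:code} whenever $\mu$ is the spectrum of a finite pair with rational probabilities.
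\end{remark}

\begin{lemma}\label{le:order}
Let $f:[0,\infty)\to\mathbb R$ be convex and let $S(\Theta)=\int f\,d\Theta$. For every decomposition $\Theta$ of $Q$, every real $c$ and either choice of sign,
\[
\E(S(\Theta)-c)^\pm\le\E(S(\Theta^*)-c)^\pm .
\]
\end{lemma}

\begin{IEEEproof}
For real $\lambda$ let $f_\lambda(l)=f(l)-c-\lambda(l-1)$. Since $\Theta$ has mean one, $S(\Theta)-c=\int f_\lambda\,d\Theta$. Therefore
\begin{equation}\label{eq:dual}
\E(S(\Theta)-c)^\pm\le\int f_\lambda^\pm\,dQ .
\end{equation}
Equality holds if, almost surely, $f_\lambda$ does not take both a positive and a negative value on the support of $\Theta$. It suffices to find $\lambda$ for which $\Theta^*$ has this property.

If $c\le f(1)$, take a subgradient of $f$ at $1$, so that $f_\lambda\ge0$. If $c>f(1)$, put
\begin{align*}
a(u)&=\frac{f(1+u)-f(1)}u-\frac{c-f(1)}u,\\
b(v)&=\frac{f(1)-f(1-v)}v+\frac{c-f(1)}v .
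\end{align*}
By convexity, $a$ is strictly increasing and $b$ is strictly decreasing. Moreover,
\[
f_\lambda(1+u)=u\,(a(u)-\lambda),\qquad f_\lambda(1-v)=v\,(\lambda-b(v)).
\]
So $f_\lambda$ has no sign change on $\{1+u,1-v\}$ exactly when $\lambda$ lies in the closed interval $J_c(u,v)$ with endpoints $a(u)$ and $b(v)$. If $u\le u'$ and $v\le v'$, then
\begin{gather*}
\min J_c(u,v)\le a(u)\le a(u')\le\max J_c(u',v'),\\
\min J_c(u',v')\le b(v')\le b(v)\le\max J_c(u,v).
\end{gather*}
Thus the compact intervals $J_c(u(h),v(h))$, $0<h<T$, intersect pairwise. They therefore have a common point, which we take as $\lambda$.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let $\mu$ be admissible.
\begin{enumerate}
\item Every pair with spectrum $\mu$ satisfies, for all $\rho>-1$, $\rho\ne0$,
\begin{equation}\label{eq:range}
-\frac1\rho\ln\Gamma_\rho(\mu)\le\frac{E_0(\rho)}\rho\le-\frac{1+\rho}\rho\ln\E e^{-s\imath}.
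\end{equation}
\item One pair with spectrum $\mu$ attains the lower bound for all these $\rho$, and no change of its input increases $E_0(\rho)/\rho$. Another pair attains the upper bound for all these $\rho$. For each $\rho>0$, every intermediate value occurs.
\item For a given $\rho>0$, a pair with spectrum $\mu$ attains the lower bound if and only if $Q_Y$ is distributed as $\Theta^*$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let $\Theta=Q_Y$. For $\rho>0$, Lemma~\ref{le:order} with $f(l)=-l^\alpha$ gives $\E(V(\Theta)-c)^+\le\E(V(\Theta^*)-c)^+$ for all $c$. Since
\begin{equation}\label{eq:layer}
V^{1+\rho}=\rho(1+\rho)\int_0^\infty(V-c)^+c^{\rho-1}dc,
\end{equation}
we get $e^{-E_0(\rho)}\le\Gamma_\rho(\mu)$. For $\rho<0$, use $f(l)=l^\alpha$ and
\[
V^{1+\rho}=-\rho(1+\rho)\int_0^\infty\bigl[c-(V-c)^-\bigr]c^{\rho-1}dc
\]
to get $e^{-E_0(\rho)}\ge\Gamma_\rho(\mu)$. Both cases give the lower bound. The upper bound is the usual application of Jensen's inequality to \eqref{eq:G}, since $\E V(\Theta)=\E e^{-s\imath}$.

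2) Apply Lemma~\ref{le:real} to $\Theta^*$ and to the constant decomposition $Q$. Mixtures of the laws of these two decompositions give the intermediate values, because \eqref{eq:G} is affine in the law of $Q_Y$.

3) Sufficiency is clear. Suppose that $\Theta=Q_Y$ attains the bound at some $\rho>0$. For its refinement,
\[
\Gamma_\rho(\mu)=\E V(\Theta)^{1+\rho}\le\E V(\Theta')^{1+\rho}\le\Gamma_\rho(\mu).
\]
Strict convexity gives $V(\Theta')=V(\Theta)$ almost surely. Now $V(B_{u,v})$ is the height at $1$ of a chord of the strictly concave function $l^\alpha$. It is therefore less than $V(\delta_1)=1$ and strictly decreasing in both $u$ and $v$. Hence $V$ is constant on a monotone decomposition only if that decomposition has a single component. It follows that $\Theta=\Theta'$ almost surely, so $\Theta$ is distributed as some $\Theta_\pi$.

Keep $f(l)=-l^\alpha$. By \eqref{eq:layer}, for almost every $c\in(-1,0)$ equality holds in \eqref{eq:dual}, with the minus sign and the $\lambda$ chosen in Lemma~\ref{le:order}. That $\lambda$ then lies in $J_c(u,v)$ for $\pi$-almost every $(u,v)$. By continuity it does so throughout the support of $\pi$ in $(0,\infty)\times(0,1]$.

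Suppose that this support contains $(u,v)$ and $(u',v')$ with $u'>u$ and $v'<v$. At $c_0=-V(B_{u,v})\in(-1,0)$ we have $a(u)=b(v)$, while $a(u')$ and $b(v')$ both exceed this common value. So $J_c(u,v)$ and $J_c(u',v')$ are disjoint for all $c$ near $c_0$, a contradiction. The support of $\pi$ is therefore monotone, and $\pi$ is the monotone coupling.
\end{IEEEproof}

To turn \eqref{eq:Gamma} into simpler bounds we study a single two-point component. For $\rho>0$, $0<z<1$ and $0\le\beta\le1$, let
\[
g(z,\beta)=\bigl[(1-\beta)z^s+\beta^\alpha(1-(1-\beta)z)^s\bigr]^{1+\rho}.
\]
In the parametrization \eqref{eq:zbeta}, $V(B_{u,v})^{1+\rho}=g(z,\beta)$.

\begin{lemma}\label{le:g}
The function $g(z,\cdot)$ is nondecreasing and concave on $[0,1]$, and
\begin{equation}\label{eq:gbounds}
(1-\beta)z^\rho+\beta\le g(z,\beta)\le2^\rho\bigl[(1-\beta)z^\rho+\beta\bigr].
\end{equation}
\end{lemma}

\begin{IEEEproof}
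For $\beta>0$ put $t=1+(1-z)/(z\beta)>1$. Then $g=z^\rho k^{1+\rho}$ with $k=1-\beta+\beta t^s$. Using $dt/d\beta=-(t-1)/\beta$, we find
\[
k'=\alpha t^s+st^{-\alpha}-1,\qquad k''=-\alpha s\,t^{s-2}(t-1)^2/\beta .
\]
The weighted arithmetic--geometric mean inequality gives $k'\ge0$. Also,
\[
k'=\alpha t^{s-1}(t-1)+t^{s-1}-1\le\alpha t^{s-1}(t-1).
\]
Since $k\ge\beta t^s$ and $\rho=s/\alpha$,
\[
kk''+\rho k'^2\le-\alpha s\,t^{2s-2}(t-1)^2+\alpha s\,t^{2s-2}(t-1)^2=0 .
\]
So $g$ is nondecreasing and concave, and continuity covers $\beta=0$. The lower bound follows from $g(z,0)=z^\rho$ and $g(z,1)=1$. For the upper bound, note that $g\le[((1-\beta)z^\rho)^\alpha+\beta^\alpha]^{1+\rho}$ and apply the concavity of $t\mapsto t^\alpha$.
\end{IEEEproof}

We can now give the optimal form of \eqref{eq:YQ}.

\begin{theorem}\label{th:tail}
Let $\gamma>0$ and $0\le\epsilon<1$. If $\Pr\{\imath<\gamma\}\le\epsilon$, then for all $\rho>0$,
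\begin{equation}\label{eq:tail}
E_0(\rho)\ge-(1+\rho)\ln\Bigl[(1-\epsilon)e^{-s\gamma}+\epsilon^\alpha\bigl(1-(1-\epsilon)e^{-\gamma}\bigr)^s\Bigr].
\end{equation}
There is a pair with $\Pr\{\imath<\gamma\}=\epsilon$ for which equality holds for all $\rho>0$.
\end{theorem}

\begin{IEEEproof}
Put $z=e^{-\gamma}$, $\beta_y=\int_{l<e^\gamma}l\,Q_y(dl)$ and $\theta_y=Q_y[e^\gamma,\infty)$. Then $\E\beta_Y\le\epsilon$ and $\theta_y\le(1-\beta_y)z$. H\"older's inequality on each side of the threshold gives
\[
V(Q_y)\le(1-\beta_y)^\alpha\theta_y^s+\beta_y^\alpha(1-\theta_y)^s .
\]
As a function of $\theta_y$, the right side is concave and has its maximum at $1-\beta_y$. We may therefore replace $\theta_y$ by $(1-\beta_y)z$, which gives $V(Q_y)^{1+\rho}\le g(z,\beta_y)$. By Lemma~\ref{le:g},
\[
e^{-E_0(\rho)}\le\E g(z,\beta_Y)\le g(z,\epsilon).
\]
For equality, apply Lemma~\ref{le:real} to the constant decomposition $B_{u,v}$ with parameters $(z,\beta)=(e^{-\gamma},\epsilon)$.
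\end{IEEEproof}

By \eqref{eq:gbounds}, the right side of \eqref{eq:tail} is at least $\min\{\rho\gamma,\ln(1/\epsilon)\}-(1+\rho)\ln2$, which contains \eqref{eq:YQ}. Against the first bound in \eqref{eq:known}, Theorem~\ref{th:tail} gains only a bounded additive term for fixed $\rho$. Larger gains come from the whole spectrum, through the function
\[
\Lambda(\rho)=-\ln\E e^{-\rho\imath^+}.
\]

\begin{corollary}\label{co:bit}
For every admissible $\mu$ and every $\rho>0$,
\begin{equation}\label{eq:bit}
\Lambda(\rho)-\rho\ln2\le-\ln\Gamma_\rho(\mu)\le\Lambda(\rho),
\end{equation}
and every pair with spectrum $\mu$ satisfies
\begin{equation}\label{eq:every}
\Lambda(\rho)-\rho\ln2\le E_0(\rho)\le(1+\rho)\Lambda(\rho).
\end{equation}
For no $\rho>0$ can the constant $\ln2$ or the factor $1+\rho$ be reduced.

Now let $\{\mu_n\}$ be admissible spectra with corresponding functions $\Lambda_n$, and put
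\begin{align*}
E^{(n)}(R)&=\sup_{P_{X^n}}\max_{0\le\rho\le1}\{E_0(\rho)/n-\rho R\},\\
F^{(n)}(R)&=\max_{0\le\rho\le1}\{\Lambda_n(\rho)/n-\rho R\}.
\end{align*}
Every general channel that has these spectra under some input satisfies $E^{(n)}(R)\ge F^{(n)}(R)-(\ln2)/n$. One such channel satisfies $E^{(n)}(R)\le F^{(n)}(R)$ for all $n$ and $R$.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:muQ}, $e^{-\Lambda(\rho)}=\int l\min\{1,l^{-\rho}\}\,Q(dl)$. The same integral against $B_{u,v}$ is $(1-\beta)z^\rho+\beta$, and against $\delta_1$ it is $1$. Averaging \eqref{eq:gbounds} over $\Theta^*$ gives \eqref{eq:bit}. Then \eqref{eq:every} follows from \eqref{eq:range} and $e^{-s\imath}\ge e^{-\rho\imath^+}$.

If $Q=B_{u,v}$ with $\beta=z^\rho$ and $z\to0$, then $\Gamma_\rho\sim2^{1+\rho}z^\rho$ and $e^{-\Lambda(\rho)}\sim2z^\rho$. So $\ln2$ is optimal. If $\mu=\frac12\delta_0+\frac12\delta_\gamma$ and $\gamma\to\infty$, the largest value of $E_0(\rho)$ tends to $(1+\rho)\ln2$, while $\Lambda(\rho)\to\ln2$. So $1+\rho$ is optimal. The assertions on $E^{(n)}$ follow from \eqref{eq:bit} and parts 1 and 2 of Theorem~\ref{th:main}.
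\end{IEEEproof}

\begin{remark}
The first inequality of \eqref{eq:every} can also be derived by putting the test function $e^{-\rho\imath^+}$ into \cite[Theorem 5.4]{EGI}. Theorem~\ref{th:main} supplies the exact value, and \eqref{eq:bit} shows that this simple estimate is within $\rho\ln2$ of it for every spectrum.

For a comparison with \eqref{eq:known}, let $\mu_n$ have mass $e^{-2n}/4$ at $-2n$, mass $e^{-n}/4$ at $n$, and the remaining mass at $2n$. This law is admissible. For $0<\rho\le1$ we have $\Lambda_n(\rho)/n\to\min\{2,1+\rho,2\rho\}=2\rho$. So the random coding exponent is asymptotically at least $2-R$ for $0<R<2$. The first bound in \eqref{eq:known}, at its best threshold, gives only $\min\{2\rho,1\}$ in place of $2\rho$. The second gives $\min\{2\rho,2-2\rho\}$. Each yields the exponent $1-R/2$, which is half as large.
\end{remark}

The estimate \eqref{eq:YQ} was used in \cite{YangQiu} to derive the direct coding theorem from the spectrum. We next find the strongest conclusion of that type. For $M\ge2$, let $P_e^*(W,M)$ be the infimum of the average error probability over all codes with $M$ codewords. Define
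\[
\mathcal P_M(\mu)=1-\frac1M-\frac1M\inf_\pi\int\sum_{k=0}^{M-2}\Bigl(\frac u{u+v}\Bigr)^k\pi(du,dv),
\]
where $\pi$ ranges over the couplings of $\nu_+$ and $\nu_-$. Also let
\[
\varphi(z)=1-\frac1M\sum_{k=0}^{M-1}(1-z)^k,\qquad \bar P=\E\varphi(e^{-\imath^+}).
\]

\begin{theorem}\label{th:code}
For every admissible $\mu$ and every $M\ge2$, the supremum of $P_e^*(W,M)$ over all pairs with spectrum $\mu$ equals $\mathcal P_M(\mu)$. Moreover,
\begin{equation}\label{eq:explicit}
\max\bigl\{\tfrac34\bar P,\ \bar P-\Pr\{\imath<0\}\bigr\}\le\mathcal P_M(\mu)\le\bar P .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $m(\Theta)=\int_0^\infty(1-\Theta[0,l]^M)\,dl$, the expected maximum of $M$ independent draws from $\Theta$. Then $m(\delta_1)=1$ and
\begin{equation}\label{eq:mB}
m(B_{u,v})=1-v+(u+v)\bigl(1-(1-\theta)^M\bigr)=1+u\theta\sum_{k=0}^{M-2}(1-\theta)^k .
\end{equation}
Since $(1/u+1/v)u\theta=1$, it follows that $\mathcal P_M(\mu)=1-\inf_\pi\E m(\Theta_\pi)/M$.

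\emph{Achievability.} Under maximum likelihood decoding, the code $x_1,\dots,x_M$ is decoded correctly with probability
\begin{equation}\label{eq:ML}
\frac1M\int\max_i w(y|x_i)\,\zeta(dy).
\end{equation}
For independent codewords drawn from $P_X$, this has mean $\E m(Q_Y)/M$. The functional $m$ is concave, so passing to the refinement of $Q_Y$ gives $\E m(Q_Y)\ge\E m(\Theta_\pi)$ for some $\pi$. Hence $P_e^*(W,M)\le\mathcal P_M(\mu)$.

\emph{Converse.} Fix $\pi$, take the channel \eqref{eq:channel} built from $\Theta_\pi$, and consider any codewords $x_i=(j_i,\xi_i)$. Work under $\zeta$. Given $\Theta_\pi=\delta_1$, the maximum in \eqref{eq:ML} is $1$. Given $\Theta_\pi=B_{u,v}$, its mean is $1-v+(u+v)p$, where $p$ is the probability that $U(x_i,y)<\theta$ for some $i$.

The union bound gives $p\le M\theta$. Also, $U(x_i,y)<\theta$ requires $\sigma(j_i)<\theta N$. Expose $\sigma$ at the at most $M$ distinct indices $j_i$, one at a time. Each value is at least $\theta N$ with conditional probability at least $1-\theta-M/N$. Therefore
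\[
p\le p_N\equiv\min\bigl\{M\theta,\ 1-((1-\theta-M/N)^+)^M\bigr\}.
\]
The quantity $1-v+(u+v)p_N$ does not depend on the code, is at most $M+1$, and tends to $m(B_{u,v})$ as $N\to\infty$. By bounded convergence, these channels satisfy
\[
\liminf_{N\to\infty}P_e^*(W,M)\ge1-\E m(\Theta_\pi)/M .
\]
Taking the supremum over $\pi$ proves the first assertion.

\emph{Proof of \eqref{eq:explicit}.} A component $B_{u,v}$ contributes $d=1-m(B_{u,v})/M$ to $1-\E m(\Theta_\pi)/M$. It contributes $\bar d=(1-\beta)\varphi(z)+\beta\varphi(1)$ to $\bar P$, and $\beta$ to $\Pr\{\imath<0\}$. For $\delta_1$, both $d$ and $\bar d$ equal $1-1/M$.

We have $u\theta=(1-\beta)(1-z)$ and $\theta\le z$. So \eqref{eq:mB} gives
\[
m(B_{u,v})\ge1+(1-\beta)\sum_{k=1}^{M-1}(1-z)^k,
\]
which says that $d\le\bar d$. In the other direction, \eqref{eq:mB} can be written as
\[
m(B_{u,v})=(1-\beta)\sum_{k=0}^{M-1}(1-\theta)^k+\beta(1-\theta)^{M-1}.
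\]
The function $\varphi$ is increasing and concave on $[0,1]$ with $\varphi(0)=0$. Thus
\[
d\ge(1-\beta)\varphi(\theta)+\beta\varphi(1)\ge\bar d-\beta(1-\beta)\varphi(z).
\]
Since $\varphi(z)\le\bar d\le1$, we obtain $\bar d-d\le\min\{\bar d/4,\beta\}$. Averaging over any $\Theta_\pi$ gives \eqref{eq:explicit}.
\end{IEEEproof}

\begin{remark}
For $0\le z\le1$ we have $\varphi(z)\le(M-1)z/2$ and $\varphi(z)\le1-(1-z)^{(M-1)/2}$. So $\bar P$ is already no larger than the dependence testing bound \cite{PPV} or the bound in \cite[Theorem 1]{LA}. Averaging the estimate in \cite[Lemma 3]{LA} over the messages gives almost the same expression as $\bar P$, with $k$ running from $1$ to $M$. The main additions in Theorem~\ref{th:code} are the exact value $\mathcal P_M(\mu)$ and the converse, which holds for all codes.
\end{remark}

We turn to the source theorem of \cite{YangQiu}. Let $X$ take values in an alphabet of finite size $A$, so that $A=|\mathcal X|^n$ for a block, and let $Y$ be side information. Put $\jmath=-\ln P_{X|Y}(X|Y)$ and
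\[
J_0(\rho)=\ln\E\Bigl(\sum_xP_{X|Y}(x|Y)^\alpha\Bigr)^{1+\rho}.
\]
This is $nJ_0^{(n)}(\rho)$ in the notation of \cite{YangQiu}.

\begin{theorem}\label{th:source}
Let $\rho>0$ and let $\mu$ be the law of $\ln A-\jmath$. Then
\begin{equation}\label{eq:source1}
J_0(\rho)\le\rho\ln A+\ln\Gamma_\rho(\mu)\le\ln\E e^{\rho\min\{\jmath,\ln A\}}+\rho\ln2 .
\end{equation}
If $Av(h)/(u(h)+v(h))$ is an integer for almost every $h$, then some source on $A$ letters with the same law of $\jmath$ attains the first inequality for all $\rho>0$.

If $\eta<\ln A$ and $\Pr\{\jmath>\eta\}\le\epsilon<1$, then
\begin{equation}\label{eq:source2}
J_0(\rho)\le(1+\rho)\ln\Bigl[(1-\epsilon)e^{s\eta}+\epsilon^\alpha\bigl(A-(1-\epsilon)e^\eta\bigr)^s\Bigr].
\end{equation}
When $(1-\epsilon)e^\eta$ is an integer, some source satisfying the hypothesis attains this bound for all $\rho>0$.
\end{theorem}

\begin{IEEEproof}
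Let $Q_y$ be the law of $AP_{X|Y}(x|y)$ for a uniformly chosen $x$. Then $Q_Y$ is a decomposition of the law $Q$ corresponding to $\mu$, and
\[
e^{J_0(\rho)}=A^\rho\,\E V(Q_Y)^{1+\rho}.
\]
By Lemma~\ref{le:real}, the last expectation is $e^{-E_0(\rho)}$ for a pair with spectrum $\mu$. Theorem~\ref{th:main} and \eqref{eq:bit} give \eqref{eq:source1}. Theorem~\ref{th:tail} with $\gamma=\ln A-\eta$ gives \eqref{eq:source2}.

For equality in \eqref{eq:source1}, take $Y=\Theta^*$. Given $Y=\delta_1$, let $X$ be uniform. Given $Y=B_{u,v}$, give probability $(1+u)/A$ to each of $A\theta$ letters and $(1-v)/A$ to each of the others. For equality in \eqref{eq:source2}, take $Y$ constant, give probability $e^{-\eta}$ to each of $(1-\epsilon)e^\eta$ letters, and spread the remaining mass evenly over the other letters.
\end{IEEEproof}

\section{Conclusions and Discussions}

Theorem~\ref{th:main} determines all the values of $E_0(\rho)$, $\rho>0$, that are compatible with a given spectrum. For a given pair the uncertainty is small when $\rho$ is small. Indeed, if $\rho_n\downarrow0$ and $\Lambda_n(\rho_n)\to\infty$, then \eqref{eq:every} shows that $E_0(\rho_n)/\Lambda_n(\rho_n)\to1$ for every general channel and input.

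The results also show a limit to Gallager's method. Let $\mu_n$ have mass $e^{-n}$ at $0$ and the rest at $2n$, and let $0<R<2$. By Theorem~\ref{th:code}, every channel with these spectra has codes of rate $R$ with error exponent at least $\min\{1,2-R\}$. By Corollary~\ref{co:bit}, one of these channels has $E^{(n)}(R)\to1-R/2$, which is strictly smaller, even though the input is optimized. So Gallager's bound need not give the best exponent that the spectrum guarantees.

Two questions remain open. Our extremal channels may need large alphabets, and we do not know the minimum of $E_0$ when the input alphabet size is prescribed as well. The integrality condition in Theorem~\ref{th:source} is the counterpart of this question for sources. Also, $\mathcal P_M(\mu)$ is a finite linear program when $\mu$ has finite support, but we have no closed form for its optimal coupling in general.

\end{document}
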